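# Fingerprinting Codes and Private Marginals in Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest fingerprinting codes for $n$ users have length about $n^2$. For this reason, privately releasing the $k$ column averages of a binary table requires about $\sqrt k$ rows. We determine how these bounds change when the rows come from an *unknown* class of VC dimension $d$. Up to logarithmic factors, the optimal length becomes $n^{2+\Theta(1/d)}$ and the optimal number of rows becomes $k^{1/2-\Theta(1/d)}$. For tables of covering dimension $d$ we find the exact exponents, $2+1/d$ and $d/(2d+1)$. For tables of bounded Littlestone dimension, the number of rows need not depend on $k$ at all.

Together these results give a trichotomy for hereditary families of tables. Our algorithms adapt the relabeling technique of Alon, Beimel, Moran, and Stemmer: the exponential mechanism chooses from a data-dependent set, and its choice is used but never published.

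## 1 Introduction

We ask how combinatorial structure in a binary table affects two opposing tasks: tracing its rows, and publishing its column averages with differential privacy.

**Structured Fingerprinting Codes.** A fingerprinting code gives each of $n$ users one row of a random table $Y\in\{0,1\}^{n\times k}$. A coalition of users combines its rows into a new word, and must keep every bit on which these rows agree. From this word, a tracer should identify a member of the coalition.

The original code of Boneh and Shaw [BS98] has length $k=\tilde O(n^3)$. Its rows are nested sets, so they form a class of VC dimension one. Tardos [Tar08] reached the optimal length $\tilde\Theta(n^2)$ with a table that has no such structure. It is natural to ask whether the structure had to be given up.

**Question 1.1.** *How short can a fingerprinting code of VC dimension $d$ be?*

**Private Marginals of Structured Data.** Consider a survey in which $n$ people answer $k$ yes/no questions. We wish to publish the fraction of positive answers to each question with differential privacy [DMNS06]. Bun, Ullman, and Vadhan [BUV14] deduced from Tardos's code that this takes $\tilde\Omega(\sqrt k)$ participants.

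Suppose, however, that the answers have a simple explanation. For example, each person and each question may have a hidden vector in $\mathbb R^d$, with the answer given by the sign of their inner product. The rows then belong to a class of VC dimension at most $d$. If this class were public, there would be only $O(k^d)$ possible rows, and $\mathrm{poly}(d,\log k)$ participants would suffice [HR10]. Here the analyst sees only the table, so the class is itself sensitive information.

**Question 1.2.** *Does the promise that a table has small VC dimension allow us to use fewer than $\sqrt k$ rows? More generally, which structural promises do?*

**Codes, Privacy, and Earlier Work.** A code whose tables lie in some family rules out a private algorithm that is accurate on that family (Lemma 3.7). The two questions can therefore be studied together. We have not seen them posed in this generality, but several special cases have been considered.

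Peikert, shelat, and Smith [PSS03] showed that the Boneh–Shaw code, and certain codes built on the same pattern, need essentially cubic length. Bun, Nissim, and Stemmer [BNS16] used the nested structure of that code to prove a $\tilde\Omega(k^{1/3})$ lower bound for privately learning $k$ thresholds. On the algorithmic side, one can exploit an unknown subspace that contains the data or is singled out by a large spectral gap [SS21]. One can also exploit a covariance matrix that is known or diagonal [DJYZZ24]. Query release for a *known* Littlestone class is treated in [GGKM21].

For an unknown class of VC dimension $d$, we know of no earlier improvement on the general bounds of $\tilde O(\sqrt k)$ rows and length $\Omega(n^2)$. Nor do we know of an earlier code of bounded VC dimension with exponent below three.

**Organization.** Section 2 states the results and outlines the proofs, and Section 3 collects background. The codes are constructed in Section 4. Section 5 presents the selection procedure behind our algorithms, which is applied in Sections 6 and 7.

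## 2 Main Results and Techniques

We view the rows of a table $Y\in\{0,1\}^{n\times k}$ as functions on $[k]$. We write $\mathrm{VC}(Y)$ and $\mathrm{Ldim}(Y)$ for the VC and Littlestone dimensions of this class. For a family $\mathcal F$ of tables we consider two quantities (see Section 3.2 for the definitions).

- $\mathrm{len}_{\mathcal F}(n)$ is the least length of a fingerprinting code for $n$ users whose table always lies in $\mathcal F$. It is $\infty$ if there is no such code.
- $\mathrm{rows}_{\mathcal F}(k)$ is the least $n\ge2$ for which some $(1,\frac1{10n})$-differentially private algorithm on $n\times k$ tables is $(\frac13,\frac1{10})$-accurate on $\mathcal F$.

Privacy is always required on all tables, including those outside $\mathcal F$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $d$ and in the logarithm of the argument.

**Theorem 2.1 (Bounded VC Dimension).** *There is an absolute constant $c$ such that, for every $d\ge1$, the family $\mathcal F$ of tables with $\mathrm{VC}(Y)\le d$ satisfies*
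$$\tilde\Omega\big(n^{2+1/d}\big)\le \mathrm{len}_{\mathcal F}(n)\le\tilde O\big(n^{2+\min\{1,\,c/d\}}\big),$$
$$\tilde\Omega\Big(k^{\max\{\frac13,\ \frac12-\frac cd\}}\Big)\le \mathrm{rows}_{\mathcal F}(k)\le\tilde O\Big(k^{\frac12-\frac1{4d+2}}\Big).$$

In particular, the Boneh–Shaw code is optimal up to logarithmic factors among all codes of VC dimension one. Codes of large constant dimension come arbitrarily close to the exponent $2$. Our lower bound on the length hides no dependence on $d$, so every code of length $n^2\,\mathrm{polylog}\,n$ has VC dimension $\Omega(\log n/\log\log n)$.

For $d\ge2$ we do not determine the constant in $\Theta(1/d)$. We do obtain exact exponents for a closely related parameter. Say that $Y$ has *covering dimension* at most $d$ if, for every $s\in(0,1]$, its rows can be covered by at most $(30/s)^d$ Hamming balls of radius $sk$. The constant $30$ is chosen so that this holds whenever $\mathrm{VC}(Y)\le d$.

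**Theorem 2.2 (Bounded Covering Dimension).** *For every $d\ge1$, the family $\mathcal F$ of tables of covering dimension at most $d$ satisfies*
$$\mathrm{len}_{\mathcal F}(n)=\tilde\Theta\big(n^{2+1/d}\big)\qquad\text{and}\qquad \mathrm{rows}_{\mathcal F}(k)=\tilde\Theta\big(k^{d/(2d+1)}\big).$$

Both theorems rest on one algorithm. For $T\subseteq[n]$, let $Y_T$ be the table formed by the rows in $T$. Call $Y$ *$(r,\rho)$-flat* if for every $T$ there is a real matrix $A$ of rank at most $r$ with $\|Y_T-A\|_F^2\le\rho^2|T|$. For example, this holds if all rows are within Euclidean distance $\rho$ of some $r$-dimensional subspace.

**Theorem 2.3 (Private Marginals of Flat Tables).** *Let $r\ge1$, $\rho\ge0$, $\varepsilon\in(0,1]$, and $\alpha,\beta,\delta\in(0,\frac12]$. There is an $(\varepsilon,\delta)$-differentially private algorithm that is $(\alpha,\beta)$-accurate on $(r,\rho)$-flat $n\times k$ tables, provided that*
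$$n\ \ge\ 2400\cdot\frac{r+\rho}{\alpha^2\varepsilon}\cdot\ln^2\frac2\delta\cdot\ln\frac{8(k+1)}{\beta}.$$

The algorithm does not know the subspace, and no spectral gap is assumed. Under a stronger combinatorial promise, the dependence on $k$ disappears.

**Theorem 2.4 (Bounded Littlestone Dimension).** *Let $\ell,v\ge1$, and let $\varepsilon,\alpha,\beta,\delta$ be as above. Consider the tables with $\mathrm{Ldim}(Y)\le\ell$ whose columns form a class of VC dimension at most $v$. For every $k$, there is an $(\varepsilon,\delta)$-differentially private algorithm that is $(\alpha,\beta)$-accurate on these tables, provided that*
$$n\ \ge\ \Big(\frac2\alpha\Big)^{O(\ell v)}\cdot\frac1\varepsilon\ln\frac1{\varepsilon\beta\delta}.$$

One may always take $v=2^{\ell+1}$ [Ass83]. Dependence on $\ell$ that is at least exponential is unavoidable, since the Boneh–Shaw code for $2^\ell$ users has Littlestone dimension at most $\ell$.

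Call $\mathcal F$ *hereditary* if it is closed under deleting, duplicating, and permuting rows and columns. The next theorem answers the second part of Question 1.2 for all such families.

**Theorem 2.5 (A Trichotomy for Hereditary Families).** *Let $\mathcal F$ be hereditary.*

1. *If the Littlestone dimension is bounded on $\mathcal F$, then $\mathrm{rows}_{\mathcal F}(k)=O(1)$, and $\mathrm{len}_{\mathcal F}(n)=\infty$ for all large $n$.*
2. *If the Littlestone dimension is unbounded and the VC dimension is at most $d$, then $\mathrm{rows}_{\mathcal F}(k)$ is between $\tilde\Omega(k^{1/3})$ and $\tilde O(k^{d/(2d+1)})$, and $\mathrm{len}_{\mathcal F}(n)$ is between $\tilde\Omega(n^{2+1/d})$ and $\tilde O(n^3)$.*
3. *If the VC dimension is unbounded, then $\mathrm{rows}_{\mathcal F}(k)=\tilde\Theta(\sqrt k)$ and $\mathrm{len}_{\mathcal F}(n)=\tilde\Theta(n^2)$.*

The third case is the known result of [Tar08, BUV14]. Thus a hereditary promise lowers the exponent $1/2$ if and only if it bounds the VC dimension, and no exponent strictly between $0$ and $1/3$ occurs.

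### 2.1 Technical Overview

#### 2.1.1 Codes of Small VC Dimension

Our codes interpolate between those of Boneh–Shaw and Tardos. Each column arranges the users in $b$ layers and picks one layer at random. Earlier layers receive $1$, later layers receive $0$, and the chosen layer receives independent bits from Tardos's distribution. This gives a code of length $\tilde O(bn^2)$, whatever the arrangements are.

The random bits could create large shattered sets. To prevent this, we identify the users with lattice points and the layers with parallel hyperplanes. If the points and directions are in sufficiently general position, the random entries never fill a large rectangle. Similar lattice configurations are used in incidence geometry [BK03].

#### 2.1.2 Hidden Selection

Alon, Beimel, Moran, and Stemmer [ABMS20], building on Beimel, Nissim, and Stemmer [BNS15], relabel a sample by running the exponential mechanism over its labelings. The candidates depend on the data, and the chosen one cannot be published. Still, each labeling of the part shared by two neighboring samples has at most two extensions, and their weights are comparable. This is enough for a private algorithm applied to the result to remain private. See [KT26] for a recent use of the technique in learning.

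We use the same matching argument, with the labels "keep" and "discard". The score of a set of kept rows is a monotone potential, which jumps whenever an added row would be noticeable in the output. Noticeable rows are therefore almost never kept. As a result, the algorithm applied to the kept rows *need not be private*. If the potential is small overall, the kept rows also represent the table well.

#### 2.1.3 Flat Tables

We release the sum of the kept rows plus Gaussian noise of covariance $\sigma^2I+\sum_i y_iy_i^\top$. Shaping noise by an unpublished empirical covariance is an idea of Brown et al. [BGSUZ21]; see also [BBDS12]. Such noise hides every row of small leverage.

The analysis in [BGSUZ21] has more rows than dimensions, and all leverages are small. Our tables have far fewer rows than columns. Many rows may have large leverage, and deleting them raises the leverage of others. Hidden selection resolves this, with the log-determinant of the covariance as the potential. Its increments measure leverage, and flatness bounds its total.

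#### 2.1.4 Littlestone Tables

As in the stable regularity lemma of Malliaris and Shelah [MS14], most rows can be split into large groups that are nearly unanimous in every column. The number of vectors on which some large group is nearly unanimous is bounded independently of $k$. Using this number as the potential lets us publish these vectors exactly. We then privately choose a convex combination of them.

## 3 Preliminaries

Section 3.1 recalls the combinatorial and probabilistic tools we use. Section 3.2 covers privacy and codes.

### 3.1 Preliminaries on Dimensions and Concentration

A class of boolean functions *shatters* a set if it realizes every labeling of that set. Its VC dimension is the largest size of a shattered set. By the Sauer–Shelah–Perles Lemma, a class of VC dimension at most $d$ has at most $(m+1)^d$ patterns on $m$ points, and at most $(em/d)^d$ when $m\ge d\ge1$. For any distribution, with probability at least $1/2$, a sample of $O(d)$ points estimates the means of all functions in the class to within $1/4$ [VC71].

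**Theorem 3.1 (Packing Bound [Hau95]).** *Let $R\subseteq\{0,1\}^k$ have VC dimension at most $d$, and let $s\in(0,1]$. A subset of $R$ with pairwise Hamming distances at least $sk$ has size at most $e(d+1)(2e/s)^d$.*

For $d\ge1$ this is at most $(30/s)^d$. A maximal packing is a cover, so $\mathrm{VC}(Y)\le d$ implies covering dimension at most $d$.

The Littlestone dimension of a class is the largest depth of a complete binary decision tree in which every root-to-leaf path is realized by the class. If this dimension is finite and a point splits the class into two nonempty parts, then one of the parts has smaller Littlestone dimension.

**Theorem 3.2 ([She78, Hod97]).** *For every $t$, a table of sufficiently large Littlestone dimension has rows $i_1,\dots,i_t$ and columns $j_1,\dots,j_t$ such that $Y_{i_aj_b}=1$ exactly when $a\le b$.*

**Theorem 3.3 (Bernstein's Inequality).** *Let $X_1,\dots,X_N$ be independent, with $X_i\le u$ for some $u>0$ and $\sum_i\mathbb E X_i^2\le \nu$. Then for $\theta>0$,*
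$$\Pr\Big[\sum_i(X_i-\mathbb EX_i)\ge\theta\Big]\le\exp\Big(-\frac{\theta^2}{2\nu+u\theta}\Big).$$

### 3.2 Preliminaries on Privacy and Codes

**Definition 3.4 (Privacy and Accuracy).** An algorithm $\mathcal A$ on $n\times k$ tables is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(Y)\in E]\le e^\varepsilon\Pr[\mathcal A(Y')\in E]+\delta$$
for every event $E$ and all $Y,Y'$ that differ in one row. Let $\mu(Y)\in[0,1]^k$ be the average of the rows of $Y$. The algorithm is *$(\alpha,\beta)$-accurate on $\mathcal F$* if $\Pr[\|\mathcal A(Y)-\mu(Y)\|_\infty\le\alpha]\ge1-\beta$ for every $n\times k$ table $Y\in\mathcal F$.

Privacy parameters add up under adaptive composition.

**Proposition 3.5 (The Exponential Mechanism [MT07]).** *Fix a finite set $H$ of candidates, each with a score that changes by at most $1$ when one row changes. There is an $(\varepsilon,0)$-differentially private algorithm whose chosen candidate has score within $\Delta$ of the minimum, except with probability $|H|e^{-\varepsilon\Delta/2}$.*

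A *pirate* for a nonempty coalition $C\subseteq[n]$ is a randomized map from $Y_C$ to a word $w\in\{0,1\}^k$. The word is *feasible* if it agrees with every constant column of $Y_C$.

**Definition 3.6 (Fingerprinting Code).** A *code* of length $k$ for $n\ge2$ users is a random pair $(Y,\mathrm{Trace})$, where $Y\in\{0,1\}^{n\times k}$ and $\mathrm{Trace}$ maps words to subsets of $[n]$. For every coalition $C$ and every pirate, it must satisfy:

- *Completeness:* $\Pr[w\text{ is feasible and }\mathrm{Trace}(w)\cap C=\emptyset]\le\frac1{10}$.
- *Soundness:* $\Pr[i\in\mathrm{Trace}(w)]\le\frac1{10n}$ for every $i\notin C$.

The following connection is due to [BUV14]. We include the proof for our parameters.

**Lemma 3.7.** *Suppose there is a code of length $k$ for $n$ users whose table always lies in $\mathcal F$. Then no $(1,\frac1{10n})$-differentially private algorithm on $n\times k$ tables is $(\frac13,\frac1{10})$-accurate on $\mathcal F$.*

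*Proof.* Given such an algorithm, let the pirate fill its missing rows with zeros, run the algorithm, and round the answers to bits. For $C=[n]$, the word is feasible with probability at least $0.9$. Hence someone is accused with probability at least $0.8$.

Now compare with the coalition $[n]\setminus\{i\}$, applying privacy for each fixed value of $(Y,\mathrm{Trace})$. By soundness, the word of the full coalition accuses $i$ with probability at most $(e+1)/(10n)$. Summing over $i$ gives less than $0.4$, a contradiction. ∎

## 4 Codes of Small Dimension

We describe a general construction in Section 4.1 and control its dimension in Section 4.2.

### 4.1 Layered Codes

Fix functions $f_1,\dots,f_k:[n]\to[b]$, and write $K=k/b$. Independently for each column $j$, draw $t_j$ uniformly from $[b]$ and draw $p_j\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$. Set
$$Y_{ij}=\begin{cases}1& f_j(i)<t_j,\\ \text{an independent Bernoulli}(p_j)\text{ bit}& f_j(i)=t_j,\\ 0& f_j(i)>t_j.\end{cases}$$
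The tracer applies Tardos's score to the random entries only. Let
$$U_{ij}=\mathbb 1[f_j(i)=t_j]\cdot\frac{Y_{ij}-p_j}{\sqrt{p_j(1-p_j)}},\qquad \theta=\frac K{2\pi n},\qquad \mathrm{Trace}(w)=\Big\{i:\sum_jw_jU_{ij}\ge\theta\Big\}.$$

**Proposition 4.1 (Layered Codes).** *There is an absolute constant $C_0$ such that this is a code whenever $k\ge C_0\,b\,n^2\ln^2n$.*

*Proof.* **Completeness.** Fix a coalition $C$ and a pirate. Let $y^j\in\{0,1\}^C$ be column $j$ of $Y_C$, and let $Z_j=\sum_{i\in C}U_{ij}$. Given $(t_j,p_j)$, the scores in the chosen layer are independent with mean $0$ and variance $1$. Hence $\mathbb EZ_j^2=|C|/b$, and $\sum_j\mathbb EZ_j^2\le Kn$.

Fix $j$, and let $P_{t,p}(z)$ be the probability that $y^j=z$ given $t_j=t$ and $p_j=p$. Differentiating the product of Bernoulli probabilities gives
$$\mathbb E\big[Z_j\mathbb 1[y^j=z]\ \big|\ t,p\big]=\sqrt{p(1-p)}\cdot\frac{\partial}{\partial p}P_{t,p}(z).$$
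The square root cancels against the density of $p_j$. Moreover $P_{t,1}=P_{t+1,0}$, since both are concentrated on the indicator of the first $t$ layers. Therefore
$$\mathbb E\big[Z_j\mathbb 1[y^j=z]\big]=\frac1{\pi b}\sum_{t=1}^b\big(P_{t,1}(z)-P_{t,0}(z)\big)=\frac{\mathbb 1[z=\mathbf 1]-\mathbb 1[z=\mathbf 0]}{\pi b}.\tag{1}$$

Let $\bar Z_j=\mathbb E[Z_j\mid y^j]$. By (1), it vanishes unless $y^j$ is constant. So whenever $w$ is feasible, we have $\sum_jw_jZ_j=M+R$, where
$$M=\sum_j\bar Z_j\mathbb 1[y^j=\mathbf 1],\qquad R=\sum_jw_j(Z_j-\bar Z_j).$$

The terms of $M$ are independent, so $\mathrm{Var}\,M\le Kn$. By (1), $\mathbb EM=K/\pi$. Given $Y_C$ and the pirate's coins, the word $w$ is fixed and the variables $Z_j-\bar Z_j$ are independent with mean zero. Hence $\mathbb ER^2\le Kn$.

By Chebyshev's inequality, both $|M-K/\pi|$ and $|R|$ are at most $K/(4\pi)$, except with probability $32\pi^2n/K$. This is at most $1/10$ when $C_0$ is large. If both bounds hold and $w$ is feasible, then the scores of the members of $C$ sum to at least $K/(2\pi)$, and one of them is accused.

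**Soundness.** Fix $i\notin C$. Let $J=\{j:f_j(i)=t_j\}$ and $u=(30nK)^{1/3}$. We bound the probabilities of three events.

First, $|J|$ is binomial with mean $K$. Thus $\Pr[|J|>2K]\le1/K\le1/(30n)$.

Second, $U_{ij}>u$ requires $j\in J$, $Y_{ij}=1$, and $p_j<u^{-2}\le1/2$. Thus
$$\Pr\Big[\max_jU_{ij}>u\Big]\le K\int_0^{u^{-2}}\frac{p\,dp}{\pi\sqrt{p(1-p)}}\le\frac K{u^3}=\frac1{30n}.$$

Third, condition on all the pairs $(t_j,p_j)$, on $Y_C$, and on the pirate's coins, and suppose that $|J|\le2K$. The variables $w_j\min\{U_{ij},u\}$ are then independent, are at most $u$, and have nonpositive means. Their second moments sum to at most $2K$. By Theorem 3.3, their sum reaches $\theta$ with probability at most
$$\exp\Big(-\min\Big\{\frac{\theta^2}{8K},\frac\theta{2u}\Big\}\Big)=\exp\Big(-\min\Big\{\frac{K/n^2}{32\pi^2},\ \frac{(K/n^2)^{2/3}}{4\pi\cdot30^{1/3}}\Big\}\Big).$$
Since $K/n^2\ge C_0\ln^2n$, this is at most $1/(30n)$ when $C_0$ is large.

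User $i$ is accused only if one of these three events occurs. ∎

### 4.2 Choosing the Layers

Three simple choices recover known constructions. The last is the usual padding argument (see, e.g., [PTU24]).

**Observation 4.2.** *Let $k_0=\lceil C_0n^2\ln^2n\rceil$.*

1. *There is a code of every length $k\ge k_0$.*
2. *For every $k\ge nk_0$, there is a code whose columns are indicators of prefixes of $[n]$. Its table has VC dimension at most $1$.*
3. *For every $k\ge n^{1/d}k_0$, there is a code of covering dimension at most $d$.*

*Proof.* For the first item take $b=1$. For the second take $b=n$ and $f_j(i)=i$; the rows are then nested.

For the third, append zero columns to a code of length $k_0$, and let the tracer ignore them. If $s\ge n^{-1/d}$, then one ball of radius $sk\ge k_0$ covers all the rows. Otherwise we use one ball per row, and $n\le s^{-d}$. ∎

Padding does not lower the VC dimension, so Theorem 2.1 needs a different choice of layers.

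**Proposition 4.3 (Nearly Quadratic Codes of Bounded VC Dimension).** *Let $D\ge16$ be even, and suppose that*
$$k^{1-8/D}\ge6C_0D\,n^2\ln^2n.$$
*Then there is a code of length $k$ for $n$ users whose table always has VC dimension at most $22D$.*

*Proof.* Let $h=D/2$, $s=D+2=2(h+1)$, and $q=\lceil(2k)^{4/D}\rceil$. We first find $z_1,\dots,z_k\in[q]^D$ such that no $s$ terms of this sequence lie in an affine subspace of dimension at most $h$.

Choose the points independently and uniformly. If $s$ of them lie in such a subspace, then the affine hull of some $h+1$ of them contains the other $h+1$. An affine subspace of dimension at most $h$ contains at most $q^h$ points of $[q]^D$. So the probability of failure is at most
$$k^sq^{-h(h+1)}=(kq^{-D/4})^s\le2^{-s}<1.$$

Fix a suitable sequence. Since $n\le k$, we may set $f_j(i)=\langle z_i,z_j\rangle$. The number of layers is $b=Dq^2\le6Dk^{8/D}$, so Proposition 4.1 gives a code.

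Every outcome can be written as $Y=A\vee B$, where
$$A_{ij}=\mathbb 1[\langle z_i,z_j\rangle<t_j],\qquad B_{ij}=Y_{ij}\cdot\mathbb 1[\langle z_i,z_j\rangle=t_j].$$
The rows of $A$ are homogeneous halfspaces evaluated at the points $(z_j,t_j)\in\mathbb R^{D+1}$. Hence $\mathrm{VC}(A)\le D+1$.

Next, $B$ has no all-ones submatrix $I\times J$ with $|I|=|J|=s$. Otherwise the differences $z_i-z_{i'}$, for $i,i'\in I$, would be orthogonal to all $z_j$ with $j\in J$. Each of these two sets of vectors spans a space of dimension greater than $D/2$, which is impossible. If $B$ shattered $2s$ columns, then $2^s\ge s$ of its rows would equal $1$ on the first $s$ of them. Hence $\mathrm{VC}(B)\le a$, where $a=2s-1=2D+3$.

On any $10a$ columns, $Y$ therefore has at most $(10e)^{2a}<2^{10a}$ row patterns. It follows that $\mathrm{VC}(Y)<20D+30\le22D$. ∎

## 5 The Hidden Selection Procedure

In this section we present the procedure shared by our two algorithms. It is built from an algorithm $\mathcal B$, which need not be private, and a potential $\Phi$. Both are defined on all finite multisets of vectors in $\{0,1\}^k$. We write $S+y$ for the multiset $S$ with one more copy of $y$.

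**Definition 5.1.** A nonnegative potential $\Phi$ *$\delta$-guards* $\mathcal B$ if, for every $S$ and $y$, we have $\Phi(S+y)\ge\Phi(S)$ and at least one of the following holds:

1. $\Phi(S+y)\ge\Phi(S)+\ln(1/\delta)$.
2. $\Pr[\mathcal B(S+y)\in E]\le e\cdot\Pr[\mathcal B(S)\in E]+\delta$ for every event $E$.

This condition takes the place of matched sensitivity in [ABMS20]. It bounds the change of the score in one direction only, and we rely on large changes in the other direction.

> **Algorithm 1: $\mathcal A_{\rm Select}$**
>
> **Global parameters:** a rate $p\in(0,\frac15]$, a potential $\Phi$, and an algorithm $\mathcal B$.
>
> **Input:** a table $Y\in\{0,1\}^{n\times k}$.
>
> 1. Choose $T\subseteq[n]$ with probability proportional to $p^{|T|}(1-p)^{n-|T|}e^{-\Phi(Y_T)}$.
> 2. Output $\mathcal B(Y_T)$.

We first analyze privacy.

**Lemma 5.2.** *If $\Phi$ $\delta$-guards $\mathcal B$, then $\mathcal A_{\rm Select}$ is $(5p,\delta)$-differentially private.*

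*Proof.* Let $Y$ and $Y'$ differ in row $i$, fix an event $E$, and put $\lambda=p/(1-p)\le5p/4$. Let $\pi$ be the distribution on sets $T\subseteq[n]\setminus\{i\}$ with weights proportional to $\lambda^{|T|}e^{-\Phi(Y_T)}$. Both $\pi$ and
$$Q=\mathbb E_{T\sim\pi}\Pr[\mathcal B(Y_T)\in E]$$
are the same for $Y$ and $Y'$.

Let $y$ be row $i$ of $Y$. Each such $T$ has exactly two extensions, $T$ and $T\cup\{i\}$. Their weights are in the ratio $1:\lambda\gamma_T$, where $\gamma_T=e^{\Phi(Y_T)-\Phi(Y_T+y)}\le1$. Consequently,
$$\Pr[\mathcal A_{\rm Select}(Y)\in E]=\frac{Q+\lambda\,\mathbb E_\pi\big[\gamma_T\Pr[\mathcal B(Y_T+y)\in E]\big]}{1+\lambda\,\mathbb E_\pi\gamma_T}.$$

In either case of Definition 5.1,
$$\gamma_T\Pr[\mathcal B(Y_T+y)\in E]\le e\Pr[\mathcal B(Y_T)\in E]+\delta.$$
In the first case this is because $\gamma_T\le\delta$, and in the second because $\gamma_T\le1$. Hence
$$\frac Q{1+\lambda}\le\Pr[\mathcal A_{\rm Select}(Y)\in E]\le(1+e\lambda)Q+\lambda\delta.$$

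The same bounds hold for $Y'$. Combine the upper bound for $Y$ with the lower bound for $Y'$. The lemma follows, since $(1+e\lambda)(1+\lambda)\le e^{(e+1)\lambda}\le e^{5p}$ and $\lambda\le1$. ∎

We next show that the selected rows represent the table when the potential is small. Let $m=pn$. Call $T$ *$\eta$-representative* if
$$\big||T|-m\big|\le\eta m\qquad\text{and}\qquad\Big|\sum_{i\in T}Y_{ij}-m\,\mu(Y)_j\Big|\le\eta m\quad\text{for every }j.$$

**Claim 5.3.** *Let $\eta\in(0,1]$. Suppose that $Y$ has at most $N$ distinct columns, and that $\Phi(Y_T)\le\Phi^*$ whenever $|T|\le2m$. Then the set chosen in Step 1 is $\eta$-representative, except with probability at most*
$$4(N+1)\exp\big(\Phi^*-\eta^2m/3\big).$$

*Proof.* Let $T_0$ contain each index independently with probability $p$. By Theorem 3.3 and a union bound, $T_0$ fails to be $\eta$-representative with probability at most $2(N+1)e^{-\eta^2m/3}$.

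By Markov's inequality, $\Pr[|T_0|\le2m]\ge1/2$. So the normalizing constant of Step 1, which is $\mathbb E\,e^{-\Phi(Y_{T_0})}$, is at least $e^{-\Phi^*}/2$. Since $\Phi\ge0$, every set is at most $2e^{\Phi^*}$ times as likely in Step 1 as it is under the law of $T_0$. ∎

## 6 Private Marginals of Flat Tables

In this section we prove Theorem 2.3 and deduce Theorems 2.1 and 2.2. Set
$$L=\ln\frac2\delta,\qquad\Lambda=\ln\frac{8(k+1)}\beta,\qquad\kappa=16L^2,\qquad m=\frac{30\kappa\Lambda(r+\rho)}{\alpha^2},\qquad\sigma^2=\frac{\alpha^2m^2}{16\Lambda}.$$
Note that $L,\Lambda\ge1$ and $\sigma^2\ge2m$. The hypothesis of Theorem 2.3 says that $n\ge5m/\varepsilon$. For a multiset $S$, let $\Sigma_S=\sigma^2I+\sum_{y\in S}yy^\top$.

> **Algorithm 2: $\mathcal A_{\rm Flat}$**
>
> **Input:** a table $Y\in\{0,1\}^{n\times k}$.
>
> 1. Run $\mathcal A_{\rm Select}$ with $p=m/n$, with $\Phi(S)=\kappa\ln\det(\Sigma_S/\sigma^2)$, and with $\mathcal B(S)$ drawn from $\mathcal N\big(\sum_{y\in S}y,\ \Sigma_S\big)$.
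> 2. Output the resulting vector divided by $m$.

**Lemma 6.1.** *$\mathcal A_{\rm Flat}$ is $(\varepsilon,\delta)$-differentially private.*

*Proof.* Since $p\le\varepsilon/5$, by Lemma 5.2 it suffices to show that $\Phi$ $\delta$-guards $\mathcal B$. Clearly $\Phi\ge0$. Fix $S$ and $y$, and let $\tau=y^\top\Sigma_S^{-1}y$ be the leverage of $y$. By the matrix determinant lemma,
$$\Phi(S+y)-\Phi(S)=\kappa\ln(1+\tau)\ge0.$$
If $\tau\ge1/(8L)$, this increment is at least $\kappa/(16L)=L$, and the first case of Definition 5.1 holds.

Suppose that $\tau<1/(8L)$. Subtract the mean of $\mathcal B(S)$ and multiply by $\Sigma_S^{-1/2}$. This maps $\mathcal B(S)$ to $\mathcal N(0,I)$ and $\mathcal B(S+y)$ to $\mathcal N(x,I+xx^\top)$, where $\|x\|_2^2=\tau$. These distributions differ only along $x$, where they are $\mathcal N(0,1)$ and $\mathcal N(\sqrt\tau,1+\tau)$.

Write a sample from the latter as $z=\sqrt\tau+\sqrt{1+\tau}\,g$, with $g$ standard normal. The logarithm of the ratio of the second density to the first at $z$ is
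$$\frac{z^2-g^2-\ln(1+\tau)}2\le\frac\tau2+\sqrt{\tau(1+\tau)}\,|g|+\frac{\tau g^2}2.$$
Except with probability $2e^{-L}=\delta$, we have $|g|\le\sqrt{2L}$. The right-hand side is then at most $\frac1{16}+\sqrt{9/32}+\frac18<1$. This gives the second case of Definition 5.1. ∎

**Lemma 6.2.** *$\mathcal A_{\rm Flat}$ is $(\alpha,\beta)$-accurate on $(r,\rho)$-flat tables.*

*Proof.* Let $|T|\le2m$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $Y_T$. Each satisfies $s_l^2\le|T|k\le\sigma^2k$. By flatness and the Eckart–Young theorem, $\sum_{l>r}s_l^2\le2m\rho^2$. Therefore
$$\Phi(Y_T)=\kappa\sum_l\ln\Big(1+\frac{s_l^2}{\sigma^2}\Big)\le\kappa r\ln(1+k)+\frac{2\kappa m\rho^2}{\sigma^2}\le\kappa\Lambda r+\frac{32\rho^2}{30(r+\rho)}\le\kappa\Lambda(r+\rho).$$

Apply Claim 5.3 with $\Phi^*=\kappa\Lambda(r+\rho)$ and $\eta=\alpha/2$. We have $\eta^2m/3=\frac52\Phi^*\ge\Phi^*+\Lambda$. So the selected set $T$ is $\alpha/2$-representative, except with probability $4(k+1)e^{-\Lambda}=\beta/2$.

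Given such a $T$, each coordinate of the noise has variance at most $\sigma^2+|T|\le2\sigma^2$. The probability that some coordinate exceeds $\alpha m/2$ in absolute value is at most
$$2k\exp\Big(-\frac{\alpha^2m^2}{16\sigma^2}\Big)=2ke^{-\Lambda}\le\beta/2.$$
If neither failure occurs, the output is within $\alpha$ of $\mu(Y)$ in every coordinate. ∎

**Proof of Theorem 2.3.** Combine Lemmas 6.1 and 6.2. ∎

**Claim 6.3.** *A table of covering dimension at most $d$ is $(r,6r)$-flat, where $r=k^{d/(2d+1)}$.*

*Proof.* Let $s=30k^{-1/(2d+1)}$, so that $(30/s)^d=r$ and $sk=30r^2\le(6r)^2$. If $s\le1$, replace each row by the center of a covering ball that contains it. The resulting matrix has rank at most $r$, and each row changes in at most $sk$ entries. If $s>1$, use the zero matrix. ∎

**Proof of Theorems 2.1 and 2.2.** By Theorem 3.1 and Claim 6.3, all tables in both families are $(r,6r)$-flat with $r=k^{d/(2d+1)}$. By Theorem 2.3, there is an absolute constant $C_1$ such that a $(1,\frac1{10n})$-private and $(\frac13,\frac1{10})$-accurate algorithm exists whenever
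$$n\ge C_1\,k^{d/(2d+1)}\ln^2n\,\ln(2k).\tag{2}$$
This proves the upper bounds on $\mathrm{rows}_{\mathcal F}$. By Lemma 3.7, the parameters of any code in either family violate (2). Hence either $k\ge n^3$ or $k=\Omega(n^{2+1/d}/\ln^9n)$. This proves the lower bounds on $\mathrm{len}_{\mathcal F}$.

For the other directions we use the codes of Section 4. They exist for *every* length above the stated bounds. So for a given $k$, Lemma 3.7 rules out every $n\ge2$ that satisfies the relevant bound.

Observation 4.2(3) gives length $\tilde O(n^{2+1/d})$, and hence $\tilde\Omega(k^{d/(2d+1)})$ rows. This completes Theorem 2.2.

For Theorem 2.1, Observation 4.2(2) gives length $\tilde O(n^3)$ and $\tilde\Omega(k^{1/3})$ rows for every $d\ge1$. If $d\ge352$, let $D$ be the largest even integer with $22D\le d$. Then $D\ge16$ and $D\ge d/26$. Since $(1+16/D)(1-8/D)\ge1$, Proposition 4.3 gives length $\tilde O(n^{2+32/D})$ and $\tilde\Omega(k^{1/2-4/D})$ rows. Thus $c=832$ suffices for all $d$; we have not tried to optimize it. ∎

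**Remark 6.4.** For large $k$, both terms of $r+\rho$ in Theorem 2.3 are needed, up to logarithmic factors. Indeed, a code of length $k_0=\tilde O(n^2)$, padded with zero columns, is both $(n,0)$-flat and $(1,\sqrt{k_0})$-flat.

## 7 Private Marginals of Littlestone Tables

In this section we prove Theorems 2.4 and 2.5. Set
$$\eta=\alpha/10,\qquad p=\varepsilon/10,\qquad m=pn.$$
A vector $w\in\{0,1\}^k$ is a *consensus* of a nonempty multiset $G$ of rows if, in every column, at most $\eta|G|$ rows of $G$ disagree with $w$. Let $V(S)$ be the set of all vectors that are a consensus of some $G\subseteq S$ with $|G|\ge\eta^{\ell+1}m$. Adding a row to $S$ can only enlarge $V(S)$.

In the next two claims, $Y$ satisfies the hypotheses of Theorem 2.4.

**Claim 7.1.** *There is $W=(2/\alpha)^{O(\ell v)}$ such that $|V(Y_T)|\le W$ whenever $|T|\le2m$.*

*Proof.* We may assume that $T$ is nonempty. Let $u=O(v)$ be a sample size that, with probability at least $1/2$, estimates all means in a class of VC dimension $v$ to within $1/4$. Draw $u$ rows of $Y_T$ independently and uniformly, and take their coordinatewise majority, breaking ties by a fixed rule.

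Let $w\in V(Y_T)$, witnessed by $G$. With probability at least $(\eta^{\ell+1}/2)^u$, all the rows drawn belong to $G$. Given this, with probability at least $1/2$ they estimate every column average of $G$ to within $1/4$. Since $\eta+\frac14<\frac12$, their majority is then $w$.

The majority takes only one value, so $|V(Y_T)|\le W$ for $W=2(2/\eta^{\ell+1})^u$. ∎

**Claim 7.2.** *If $T$ is $\eta$-representative, then some convex combination of $V(Y_T)$ is within $\alpha/2$ of $\mu(Y)$ in every coordinate.*

*Proof.* Every nonempty multiset $S$ of rows of $Y$ contains a multiset of size at least $\eta^\ell|S|$ that has a consensus. Indeed, if $S$ has no consensus, then some column splits it into two parts, each larger than $\eta|S|$. We pass to a part of smaller Littlestone dimension and repeat. This can happen at most $\ell$ times.

Remove such multisets from $Y_T$ one after another, as long as at least $\eta m$ rows remain. Each removed multiset has a consensus in $V(Y_T)$. Let $T'\subseteq T$ index the removed rows. Then $|T\setminus T'|<\eta m$ and $|T'|\ge(1-2\eta)m\ge0.9m$. The average of the consensus vectors, weighted by the sizes of their multisets, is within $\eta$ of $\mu(Y_{T'})$ in every coordinate.

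Write $\mu=\mu(Y)$. For every $j$,
$$\sum_{i\in T'}(Y_{ij}-\mu_j)=\Big(\sum_{i\in T}Y_{ij}-m\mu_j\Big)+\mu_j(m-|T|)-\sum_{i\in T\setminus T'}(Y_{ij}-\mu_j).$$
Each of the three terms is at most $\eta m$ in absolute value. Thus $\|\mu(Y_{T'})-\mu\|_\infty\le3\eta/0.9\le4\eta$, and the total error is at most $5\eta=\alpha/2$. ∎

> **Algorithm 3: $\mathcal A_{\rm Consensus}$**
>
> **Input:** a table $Y\in\{0,1\}^{n\times k}$.
>
> 1. Run $\mathcal A_{\rm Select}$ with rate $p$, with $\Phi(S)=|V(S)|\ln(1/\delta)$, and with $\mathcal B(S)=V(S)$. Call the result $V$.
> 2. If $V$ is empty or $|V|>W$, output the zero vector and halt.
> 3. Let $H$ be the set of convex combinations of $V$ whose weights are multiples of $1/q$, where $q=\lceil4W/\alpha\rceil$.
> 4. Output $z\in H$ chosen by the exponential mechanism with parameter $\varepsilon/2$ and score $n\|z-\mu(Y)\|_\infty$.

**Proof of Theorem 2.4.** We begin with privacy. For every $S$ and $y$, either $V(S+y)=V(S)$ or the potential grows by at least $\ln(1/\delta)$. So $\Phi$ $\delta$-guards $\mathcal B$, and Step 1 is $(\varepsilon/2,\delta)$-differentially private by Lemma 5.2. For each fixed $V$, the remaining steps are $(\varepsilon/2,0)$-differentially private. Composition gives $(\varepsilon,\delta)$-differential privacy.

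For accuracy, note that $Y$ has at most $(n+1)^v$ distinct columns. By Claims 5.3 and 7.1, the selected set is $\eta$-representative with probability at least $1-\beta/2$, provided that
$$\frac{\eta^2\varepsilon n}{30}\ge W\ln\frac1\delta+v\ln(n+1)+\ln\frac{16}\beta.\tag{3}$$
In that case $1\le|V|\le W$, and Claim 7.2 gives a convex combination within $\alpha/2$ of $\mu(Y)$. Round its weights up or down to multiples of $1/q$, keeping their sum equal to $1$. This changes each coordinate by at most $W/q\le\alpha/4$.

We have $|H|\le(q+1)^W$. By Proposition 3.5, Step 4 loses at most another $\alpha/4$ with probability at least $1-\beta/2$, provided that
$$\frac{\alpha\varepsilon n}{16}\ge W\ln(q+1)+\ln\frac2\beta.\tag{4}$$
Both (3) and (4) hold for all $n$ in the range stated in the theorem. ∎

**Proof of Theorem 2.5.** In the first case, apply Theorem 2.4 with $v=2^{\ell+1}$ and $\delta=\frac1{10n}$. Its condition holds for all large $n$, regardless of $k$. Lemma 3.7 then excludes codes of every length.

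In the second case, Theorem 3.2 and heredity show that $\mathcal F$ contains every table whose columns are indicators of prefixes. Observation 4.2(2) and Lemma 3.7 give the bounds $\tilde O(n^3)$ and $\tilde\Omega(k^{1/3})$. The other two bounds follow from Theorem 2.1.

In the third case, $\mathcal F$ contains every table. Observation 4.2(1) gives codes of length $\tilde O(n^2)$. Every table is $(1,\sqrt k)$-flat, so Theorem 2.3 gives algorithms with $\tilde O(\sqrt k)$ rows. By Lemma 3.7, each of these bounds shows that the other is tight. ∎

**Remark 7.3.** Step 1 of $\mathcal A_{\rm Select}$ samples from exponentially many sets, and our results concern only the number of rows. We do not know whether the same bounds can be attained in polynomial time.
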